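# A Short Proof of Growth Optimality with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investment in discrete time over an infinite horizon is studied for a homogeneous Markov market with proportional transaction costs. Györfi and Vajda proved that, with probability 1, no strategy has a higher growth rate than a recursive strategy with vanishing discount. We give a short proof of this theorem. Value functions are measured only by their oscillation in the portfolio variable, and then a single martingale with bounded increments suffices. The two original conditions on the discount factors $\delta_n\downarrow0$ are replaced by $\log(1/\delta_n)=o(n)$, which follows from either of them.

## 1 Introduction

The aim of this note is to give a simple proof that certain sequential investment strategies attain the best possible growth rate when every trade is charged a proportional fee. Without fees, and for stationary and ergodic returns, the best rate is attained by maximizing the conditional expected log-return in each period, see Algoet and Cover [2]. With fees, today's portfolio affects tomorrow's costs, and one is led to dynamic programming.

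Schäfer [12] treated stationary Markov returns by solving a discounted problem in each period and letting the discount vanish. He obtained optimality in expectation. Györfi and Vajda [5] proved that a strategy of this kind is optimal almost surely, for any homogeneous Markov market with returns bounded away from zero and infinity. Györfi and Walk [6] studied data driven strategies. Palczewski and Stettner [8] maximized the expected growth rate under fixed plus proportional costs, in a market driven by uniformly ergodic factors. Bahsoun, Evstigneev and Taksar [3] obtained almost surely optimal strategies without a Markov assumption. Their strategies come from an existence theorem for von Neumann–Gale systems, which does not address the recursion of [5].

The simplest proof of the theorem of [5] known to us is the original one. It analyzes the two competing strategies separately and estimates the discounted value functions in the supremum norm, where they can be of order $1/\delta$. Most of the work, and both conditions on the discount factors, serve to control this growth. But the two investors observe the same market, so any function of the market state alone cancels from their comparison. We show that the Bellman operator is bounded and nonexpansive modulo such functions. The growing terms then never appear, and the theorem follows from one drift inequality.

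Section 2 recalls the model, and Section 3 the Bellman equation. The strategies and the theorems are stated in Section 4. Section 5 is a summary, and Section 6 contains the proofs.

## 2 Mathematical Setup: Wealth under Transaction Cost

We use the model of [5]. There are $d$ assets, and the component $X_n^{(j)}$ of the return vector $\mathbf X_n$ is the factor by which the price of asset $j$ changes in period $n$. Write $\mathbf X_1^n=(\mathbf X_1,\dots,\mathbf X_n)$. The assumptions on the market are the following:

(i) $\{\mathbf X_n\}$ is a homogeneous first order Markov process, with transition kernel $P(d\mathbf y|\mathbf x)$ and arbitrary initial distribution;

(ii) $\mathbf X_n\in[a_1,a_2]^d$, where $0<a_1<1<a_2<\infty$.

Let $\Delta_d$ be the simplex of probability vectors in $\mathbb R^d$. A *portfolio strategy* is a sequence $\{\mathbf b_n\}$ in which $\mathbf b_n\in\Delta_d$ is a measurable function of $\mathbf X_1^{n-1}$.

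Sales and purchases are charged at rates $c_s,c_p\in(0,1)$. If $\mathbf z$ is the vector of holdings before a trade minus that after it, then the fee is
$$c(\mathbf z)=c_s\sum_{j=1}^d (z^{(j)})^+ +c_p\sum_{j=1}^d(-z^{(j)})^+ .$$
The function $c$ is convex and positively homogeneous. Starting from $N_0=1$, the gross wealth (or capital) $S_n$ and the net wealth $N_n$ are determined by
$$S_n=N_{n-1}\langle\mathbf b_n,\mathbf X_n\rangle,\qquad S_n=N_n+c(N_{n-1}\,\mathbf b_n\circ\mathbf X_n-N_n\mathbf b_{n+1}),\tag{1}$$
where $\langle\cdot,\cdot\rangle$ is the inner product and $\circ$ is the componentwise product. Thus $N_n/S_n=w(\mathbf b_n,\mathbf b_{n+1},\mathbf X_n)$, where $w(\mathbf b,\mathbf b',\mathbf x)$ is the solution $t$ of
$$\varphi(t):=t+c\left(\frac{\mathbf b\circ\mathbf x}{\langle\mathbf b,\mathbf x\rangle}-t\mathbf b'\right)=1 .$$

The function $\varphi$ is jointly continuous in all its variables and increases in $t$ with slope at least $1-c_s$. Also $\varphi(0)=c_s<1\le\varphi(1)$. Hence $w\in(0,1]$ is well defined and continuous. From $1=\varphi(w)\le w+c_s+c_pw$ we get
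$$-\kappa\le\log w\le0,\qquad\text{where }\ \kappa=\log\frac{1+c_p}{1-c_s}.\tag{2}$$
In terms of $w$, the capital evolves as
$$S_1=\langle\mathbf b_1,\mathbf X_1\rangle,\qquad S_{n+1}=S_n\,w(\mathbf b_n,\mathbf b_{n+1},\mathbf X_n)\,\langle\mathbf b_{n+1},\mathbf X_{n+1}\rangle .\tag{3}$$

## 3 The Underlying Markov Control Problem

The state is a pair $(\mathbf b,\mathbf x)\in\Delta_d\times[a_1,a_2]^d$, the action is the next portfolio $\mathbf b'\in\Delta_d$, and the reward is
$$v(\mathbf b,\mathbf b',\mathbf x)=\log w(\mathbf b,\mathbf b',\mathbf x)+\int\log\langle\mathbf b',\mathbf y\rangle\,P(d\mathbf y|\mathbf x).$$
Let $\mathcal F$ be the space of bounded Borel functions $f(\mathbf b,\mathbf x)$ that are continuous in $\mathbf b$. For $f\in\mathcal F$ put $Pf(\mathbf b',\mathbf x)=\int f(\mathbf b',\mathbf y)P(d\mathbf y|\mathbf x)$, and define the Bellman operator by
$$Tf(\mathbf b,\mathbf x)=\max_{\mathbf b'}\{v(\mathbf b,\mathbf b',\mathbf x)+Pf(\mathbf b',\mathbf x)\}.\tag{4}$$
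By (3) and the Markov property, every portfolio strategy satisfies
$$\mathbb E\{\log S_{n+1}+f(\mathbf b_{n+1},\mathbf X_{n+1})\mid\mathbf X_1^n\}=\log S_n+v(\mathbf b_n,\mathbf b_{n+1},\mathbf X_n)+Pf(\mathbf b_{n+1},\mathbf X_n).\tag{5}$$
For $0<\delta<1$, let $F_\delta$ be the bounded solution of the discounted Bellman equation
$$F_\delta=T\big((1-\delta)F_\delta\big).\tag{6}$$

**Remark 1.** These objects exist for the usual reasons. The expression in braces in (4) is bounded and Borel, and by dominated convergence it is continuous in $(\mathbf b,\mathbf b')$. A function that is measurable in one variable, and continuous in a second variable ranging over a compact metric space, has a measurable maximum and a measurable maximizer over the second variable [1, Theorem 18.19]. So (4) has a Borel maximizer, and $Tf\in\mathcal F$ by compactness of $\Delta_d$. The map $f\mapsto T((1-\delta)f)$ is a contraction in the supremum norm, in which $\mathcal F$ is complete. Hence (6) has a solution in $\mathcal F$, and the same contraction estimate excludes any other bounded solution.

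## 4 Optimal Portfolio Selection Strategies

Both strategies below are taken from [5]. Let $1>\delta_1\ge\delta_2\ge\dots>0$, and abbreviate $F_n=F_{\delta_n}$.

**Strategy 1.** Start from $\mathbf b_1^*=(1/d,\dots,1/d)$, and for $n\ge1$ let
$$\mathbf b_{n+1}^*=\arg\max_{\mathbf b'}\{v(\mathbf b_n^*,\mathbf b',\mathbf X_n)+(1-\delta_n)PF_n(\mathbf b',\mathbf X_n)\},\tag{7}$$
with ties broken in any measurable way. Its capital is denoted by $S_n^*$.

**Theorem 1.** *Assume (i) and (ii), and let $\delta_n\downarrow0$ satisfy*
$$\frac1n\log\frac1{\delta_n}\to0.\tag{8}$$
*Then, for every portfolio strategy $\{\mathbf b_n\}$ with capital $S_n$,*
$$\liminf_{n\to\infty}\left(\frac1n\log S_n^*-\frac1n\log S_n\right)\ge0\quad a.s.$$

**Remark 2.** This contains Theorem 1 of [5], which reaches the same conclusion when $\delta_n\downarrow0$ and both
$$\frac{\delta_n-\delta_{n+1}}{\delta_{n+1}^2}\to0\qquad\text{and}\qquad\sum_{n=1}^\infty\frac1{n^2\delta_n^2}<\infty .\tag{9}$$
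Either condition alone implies (8). The second gives $1/\delta_n\le n$ for large $n$. The first gives $0\le\log(\delta_n/\delta_{n+1})\le(\delta_n-\delta_{n+1})/\delta_{n+1}\to0$, and (8) follows by averaging. The sequences $\delta_n=1/(n+1)$ and $\delta_n=e^{-\sqrt n}$ satisfy (8) but violate both conditions in (9).

**Remark 3.** The proof in [5] first replaces log-returns by their conditional expectations, using one martingale argument. It then proves $\|F_\delta\|_\infty\le\|v\|_\infty/\delta$. With this bound and (9) it controls a second martingale, with increments of order $1/\delta_n$, a boundary term of order $1/(n\delta_n)$, and the differences $\|F_n-F_{n+1}\|_\infty$. A separate oscillation estimate handles the remaining discount term.

Here the preliminary reduction, the supremum norm estimates, the martingale with growing increments and the growing boundary term are all absent. The oscillation estimate comes first, and it controls the change of discount as well.

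**Remark 4.** Several ingredients are known. The first inequality of Lemma 1 below is, with a different constant, the oscillation estimate of [5]; see also Pitera and Stettner [9, Lemma 3.4]. The computation leading to (11) is the standard comparison of discounted fixed points of a nonexpansive map, see Sorin and Vigeral [13, Section 5.1]. It is carried out in the supremum norm in [5], following [12]. The martingale method of adding a value function to the accumulated reward goes back at least to Mandl [7].

Our seminorm is a variant of the classical span seminorm [10], and Bray [4] used the idea of discarding functions of an uncontrolled state to accelerate value iteration. Palczewski and Stettner [8, Lemma 4.6] bound the span over the whole state space by assuming uniform ergodicity. The contribution of this note is to run the entire pathwise argument with the span in the portfolio variable alone, which needs no ergodicity.

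**Strategy 2.** Expert $k$ follows (7) with the constant discount factor $\delta_k$ in every period. Denote its portfolios by $\mathbf b_n^{(k)}$, and its gross and net wealth by $S_n^{(k)}$ and $N_n^{(k)}$. The initial capital is split among the experts in proportions $q_k>0$, $\sum_kq_k=1$, so the total capital is $\tilde S_n=\sum_kq_kS_n^{(k)}$.

The second theorem of [5] follows from the same inequality as the first.

**Theorem 2.** *Assume (i) and (ii), and let $S_n^*$ be as in Theorem 1. Run Strategy 2 with any sequence $\delta_k\downarrow0$, not necessarily satisfying (8). Then*
$$\lim_{n\to\infty}\left(\frac1n\log S_n^*-\frac1n\log\tilde S_n\right)=0\quad a.s.$$

**Remark 5.** The proof also gives a finite horizon bound. For $\delta_n=1/(n+1)$, taking expectations in (13) below shows that, for every $n$ and every portfolio strategy,
$$\mathbb E\log S_n-\mathbb E\log S_n^*\le2\kappa\log n+2\kappa+\log(a_2/a_1).$$

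## 5 Summary

We reproved the almost sure optimality of the two strategies of Györfi and Vajda, under a weaker condition on the discount factors of the first. The argument rests on two features of the model: one rebalancing costs at most $\kappa$ in log-wealth, and the investor does not influence the market. The first makes the Bellman operator bounded in the oscillation seminorm, and the second makes it nonexpansive. We do not know whether condition (8) can be dropped.

## 6 Proofs

The only limit theorem needed is the strong law for martingales: if $\{M_n\}$ is a martingale with uniformly bounded increments, then $M_n/n\to0$ a.s. (cf. Stout [14, Theorem 3.3.1], or Ross [11] for the derivation from Azuma's inequality).

Define a seminorm on $\mathcal F$ by
$$\operatorname{osc}(f)=\sup_{\mathbf x}\,\sup_{\mathbf b,\bar{\mathbf b}}\,|f(\mathbf b,\mathbf x)-f(\bar{\mathbf b},\mathbf x)|.$$

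**Lemma 1.** *For all $f,g\in\mathcal F$,*
$$\operatorname{osc}(Tf)\le\kappa\qquad\text{and}\qquad\operatorname{osc}(Tf-Tg)\le\operatorname{osc}(f-g).$$

**Proof.** Fix $\mathbf x$. Inside the braces in (4), only $\log w$ depends on $\mathbf b$, so (2) gives the first inequality.

The braces for $f$ and for $g$ differ by $h(\mathbf b')=\int(f-g)(\mathbf b',\mathbf y)P(d\mathbf y|\mathbf x)$. Hence $(Tf-Tg)(\mathbf b,\mathbf x)$ lies in $[\min h,\max h]$ for every $\mathbf b$. This interval has length at most $\operatorname{osc}(f-g)$, because the measure $P(\cdot|\mathbf x)$ does not depend on $\mathbf b'$. ∎

**Proof of Theorem 1.** By (6) and Lemma 1,
$$\operatorname{osc}(F_n)\le\kappa\tag{10}$$
and
$$\begin{aligned}\operatorname{osc}(F_n-F_{n+1})&\le\operatorname{osc}\big((1-\delta_n)F_n-(1-\delta_{n+1})F_{n+1}\big)\\&\le(1-\delta_n)\operatorname{osc}(F_n-F_{n+1})+(\delta_n-\delta_{n+1})\kappa .\end{aligned}$$
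Therefore
$$\operatorname{osc}(F_n-F_{n+1})\le\kappa\left(1-\frac{\delta_{n+1}}{\delta_n}\right)\le\kappa\log\frac{\delta_n}{\delta_{n+1}}.\tag{11}$$

Compare the two strategies through
$$Y_n=\log\frac{S_n^*}{S_n}+F_n(\mathbf b_n^*,\mathbf X_n)-F_n(\mathbf b_n,\mathbf X_n).$$
By (4), (5) and (6),
$$\mathbb E\{\log S_{n+1}+(1-\delta_n)F_n(\mathbf b_{n+1},\mathbf X_{n+1})\mid\mathbf X_1^n\}\le\log S_n+F_n(\mathbf b_n,\mathbf X_n),$$
and by (7) equality holds for Strategy 1. Subtract the inequality from this equality. On the left side, replacing $(1-\delta_n)F_n$ by $F_{n+1}$ changes the difference by at most $\operatorname{osc}(F_{n+1}-(1-\delta_n)F_n)$, since both strategies are evaluated at the same $\mathbf X_{n+1}$. So, by (10) and (11),
$$\mathbb E\{Y_{n+1}\mid\mathbf X_1^n\}\ge Y_n-\kappa\delta_n-\kappa\log\frac{\delta_n}{\delta_{n+1}}.\tag{12}$$

By (10), $Y_n$ is within $\kappa$ of $\log(S_n^*/S_n)$. Hence (2), (3) and (ii) give $|Y_{n+1}-Y_n|\le\log(a_2/a_1)+3\kappa$, and the martingale
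$$M_n=\sum_{i=1}^{n-1}\big(Y_{i+1}-\mathbb E\{Y_{i+1}\mid\mathbf X_1^i\}\big)$$
has uniformly bounded increments. Summing (12) and using $S_1^*/S_1\ge a_1/a_2$, we obtain
$$\log\frac{S_n^*}{S_n}\ \ge\ M_n-\log\frac{a_2}{a_1}-\kappa\left(2+\sum_{i=1}^{n-1}\delta_i+\log\frac{\delta_1}{\delta_n}\right)\quad\text{a.s.}\tag{13}$$
The right side is $o(n)$ a.s., by the strong law, $\delta_n\to0$ and (8). ∎

**Proof of Theorem 2.** The derivation of (13) is valid for every nonincreasing sequence of discount factors in $(0,1)$, including constant ones. Apply it to expert $k$, with Strategy 1 as the competitor. Since $\tilde S_n\ge q_kS_n^{(k)}$, almost surely for all $k$,
$$\liminf_{n\to\infty}\frac1n\log\frac{\tilde S_n}{S_n^*}\ge\liminf_{n\to\infty}\frac1n\log\frac{S_n^{(k)}}{S_n^*}\ge-\kappa\delta_k .$$
Letting $k\to\infty$ shows that the left side is nonnegative.

For the other direction, by Theorem 1 it suffices to find a portfolio strategy whose capital is at least $\tilde S_n$. Pool the holdings of the experts: for $n\ge0$ put
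$$\tilde N_n=\sum_kq_kN_n^{(k)},\qquad\tilde{\mathbf b}_{n+1}=\frac1{\tilde N_n}\sum_kq_kN_n^{(k)}\mathbf b_{n+1}^{(k)} .$$
Averaging (1) over the experts and using the convexity of $c$, we get
$$\tilde S_n=\tilde N_{n-1}\langle\tilde{\mathbf b}_n,\mathbf X_n\rangle,\qquad\tilde S_n\ge\tilde N_n+c(\tilde N_{n-1}\,\tilde{\mathbf b}_n\circ\mathbf X_n-\tilde N_n\tilde{\mathbf b}_{n+1}).$$
The inequality says that $\varphi(\tilde N_n/\tilde S_n)\le1$ for the triple $(\tilde{\mathbf b}_n,\tilde{\mathbf b}_{n+1},\mathbf X_n)$. As $\varphi$ is increasing, $\tilde N_n\le\tilde S_n\,w(\tilde{\mathbf b}_n,\tilde{\mathbf b}_{n+1},\mathbf X_n)$. Thus
$$\tilde S_1=\langle\tilde{\mathbf b}_1,\mathbf X_1\rangle,\qquad\tilde S_{n+1}\le\tilde S_n\,w(\tilde{\mathbf b}_n,\tilde{\mathbf b}_{n+1},\mathbf X_n)\,\langle\tilde{\mathbf b}_{n+1},\mathbf X_{n+1}\rangle .$$
By (3) and induction, the capital of $\{\tilde{\mathbf b}_n\}$ is at least $\tilde S_n$. ∎
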